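\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.0in]{geometry}
\usepackage[round,comma]{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}{Claim}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\BErr}{B-Err}
\DeclareMathOperator{\Ldim}{L}
\DeclareMathOperator{\BLdim}{BL}
\DeclareMathOperator{\POB}{POB}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\E}{E}

\title{The price of bandit information via a random path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online learning of a hypothesis class $H$ with $k$ labels, when the learner is told only whether each prediction was right. Daniely and Helbertal proved that, on realizable sequences, a deterministic learner can make at most $4k\log(k)\Ldim(H)$ mistakes, where $\Ldim(H)$ is the Littlestone dimension. The existing proofs construct a weighted population of full information learners and track its total weight. We give a simpler proof. It runs one full information learner down a random path of the adversary's tree, and estimates one probability in two ways. The resulting bound is $2k\log(2k)\Ldim(H)$. It allows several correct labels per round and real-valued classes, and changing one number in the proof gives Long's optimal leading constant.
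\end{abstract}

\section{Introduction}
In online multiclass classification, a learner receives instances one at a time and must label each with one of $k$ labels. With {\em full information}, it is shown the correct answer after every prediction. With {\em bandit} information, it learns only whether it was right. A mistake then rules out one label and leaves $k-1$ candidates, and one would like to know how many extra mistakes this uncertainty costs.

Suppose that some hypothesis in a known class $H$ is always right. With full information, the best deterministic learner makes $\Ldim(H)$ mistakes in the worst case, where $\Ldim(H)$ is the Littlestone dimension. The main theorem of \citet{DH13} says that $4k\log(k)\Ldim(H)$ mistakes suffice with bandit information.

The aim of this note is to give a simpler proof of that theorem. The argument occupies Section~\ref{sec:realizable}. It uses two basic facts about the Littlestone dimensions, and each is proved from the definitions in one paragraph of the appendix. Daniely and Helbertal also prove a companion bound for the agnostic case. We include it for completeness, with essentially their proof.

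\subsection{Related Work}
{\bf Proofs by weighted voting.} A bound of order $k\log(k)\Ldim(H)$ goes back to \citet{AL99}. The algorithm of \citet{DH13} maintains a collection of subclasses of $H$, splits some of them after each mistake, and predicts so as to shrink a potential. The simplest earlier proof that we know is due to \citet{Long17}; see also the account in \citet[Section 2]{GT24}. It holds a weighted vote among copies of a full information learner. After a mistake, every copy that supported the wrong label is replaced by $k-1$ lighter copies, one for each remaining label. One shows that the total weight decays geometrically, and that some copy has received only true labels and so stays heavy. This yields $(1+o(1))k\log(k)\Ldim(H)$ as $k\to\infty$, and the leading constant is optimal \citep{Long17,Gen21}.

\citet{FHMM24} recast the copies as $k^{\Ldim(H)}$ experts, one of which is contradicted by the feedback at most $\Ldim(H)$ times. Together with a new bound for prediction with expert advice, this gives $O(k\Ldim(H))$ expected mistakes for randomized learners, when each round has one correct label.

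We take from these works the idea of guessing the true label only when the simulated learner is contradicted. The probability $k^{-\Ldim(H)}$ in our proof corresponds to the number of experts of Filmus et al.

{\bf Random play in deterministic games.} Following a random path in a shattered tree is the usual way to prove lower bounds in online learning \citep[e.g.][]{BPS09}. We use it for an upper bound, by a principle from combinatorial games: if random play sometimes beats each fixed strategy of the opponent, then the opponent has no winning strategy. \citet{Spe94} develops this principle for liar games and others, and explains its relation to weight functions. Binomial tails appear in a related role in \citet{CFHW96}. Our contribution is the experiment that lets this principle replace the voting algorithm.

\section{Our Results}
\subsection{Problem setting and Background}
{\bf Setting.} Let $X$ be an instance space and $Y$ a set of $k\ge 2$ labels. (For $k=1$ there is nothing to learn.) Logarithms are natural. In round $t$ the learner sees $x_t\in X$ and predicts $\hat y_t\in Y$. It errs if $\hat y_t\notin Y_t$, where $Y_t\subseteq Y$ is the set of correct labels. A full-info learner then sees $Y_t$, while a bandit learner sees only whether it erred.

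A {\em hypothesis class} $H$ is a non-empty set of possibly partial functions from $X$ to $Y$. Whenever we write $h(x)=y$, $h(x)\ne y$ or $h(x)\in Y_t$, we mean in particular that $h(x)$ is defined. Partial functions cover the real-valued classes of \citet{DH13}: a function $f:X\to\mathbb R^Y$ gives $x$ the label $y$ if $f_y(x)\ge 1+\max_{y'\ne y}f_{y'}(x)$, and gives it no label if there is no such $y$.

A sequence of pairs $(x_t,Y_t)$ is {\em realizable} if some $h\in H$ has $h(x_t)\in Y_t$ for all $t$. A labeled example $(x,y)$ is identified with $(x,\{y\})$. We write $\Err^r_H(T)$ and $\BErr^r_H(T)$ for the optimal worst-case expected number of mistakes on realizable sequences of length $T$, for full-info and bandit learners respectively. The {\em price of bandit information} is $\POB^r_H(T)=\BErr^r_H(T)/\Err^r_H(T)$. The agnostic rate $\BErr^a_H(T)$ is defined like $\BErr^r_H(T)$, except that all sequences are allowed and the number of mistakes of the best $h\in H$ is subtracted. An undefined value of $h$ counts as a mistake.

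{\bf The Littlestone dimensions.} We consider complete rooted trees with an instance at each internal node and a label on each edge, where edges that leave the same node carry distinct labels. In a tree of depth $n$, a root-to-leaf path reads $x_1,y_1,\ldots,x_n,y_n$. The tree is {\em L-shattered} by $H$ if for each path some $h\in H$ has $h(x_t)=y_t$ for all $t$. It is {\em BL-shattered} if for each path some $h\in H$ has $h(x_t)\ne y_t$ for all $t$. The {\em Littlestone dimension} $\Ldim(H)$ is the supremum of the depths of L-shattered binary trees. The {\em Bandit Littlestone dimension} $\BLdim(H)$ is the supremum of the depths of BL-shattered $k$-ary trees. We assume that $\Ldim(H)<\infty$, since otherwise the upper bounds below are vacuous.

\begin{theorem}[\citealp{Lit88,DSBS11}]\label{thm:background}
For every class $H$:
\begin{itemize}
\item[(a)] There is a rule $A$ that maps any finite list $\sigma$ of labeled examples and any instance $x$ to a prediction $A(\sigma,x)\in Y$, with the following property. If a list is realizable, and $A$ mispredicts each of its examples given the preceding ones, then the list has length at most $\Ldim(H)$.
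\item[(b)] Some deterministic bandit learner makes at most $\BLdim(H)$ mistakes on every realizable sequence.
\end{itemize}
\end{theorem}

\subsection{Results}
Our subject is the following theorem, which \citet{DH13} prove with the right-hand constant.
\begin{theorem}\label{thm:realizable}
For every class $H$ and every $T$,
$$\BErr^r_H(T)\le 2k\log(2k)\Ldim(H)\le 4k\log(k)\Ldim(H)~.$$
A single deterministic learner achieves this bound for all $T$.
\end{theorem}
Their bound on the price of bandit information follows in the usual way. Let $\Ldim(H)\ge 1$. On a uniformly random path of an L-shattered binary tree, any learner errs in each round with probability at least $\frac12$. Hence $\Err^r_H(T)\ge\frac12\min\{T,\Ldim(H)\}$. Since also $\BErr^r_H(T)\le T$,
$$\POB^r_H(T)\le 4k\log(2k)\le 8k\log(k)~.$$

The companion result of \citet{DH13} is the following. They state it with $e$ in place of $\sqrt2$; the difference comes only from quoting a later analysis of the Exp4 algorithm.
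\begin{theorem}\label{thm:agnostic}
For every class $H$ and every $T$, $\BErr^a_H(T)\le\sqrt{2Tk\Ldim(H)\log(Tk)}$.
\end{theorem}

\subsection{Proof techniques}
A BL-shattered tree is a strategy that lets the adversary answer ``wrong'' to $n$ consecutive guesses. We guess at random against it, and count how often our guess coincides with the prediction of $A$. After each coincidence we give $A$ a random label. Whatever $A$ does, coincidences occur at rate $1/k$. But each coincidence is a mistake of $A$. So if $\Ldim(H)$ of the random labels happen to be true, there are at most $\Ldim(H)$ coincidences in all. For large $n$, so few coincidences are less likely than this piece of luck, which is a contradiction.

The voting proofs can be read as derandomizations of this experiment, in the sense of \citet{Spe94}: the outcomes of the random labels become the copies, and the conditional expectation of $2^{-N}$, where $N$ counts the coincidences so far, becomes their total weight. By Theorem~\ref{thm:background}(b), the derandomization is unnecessary. We therefore have no population to maintain, no voting or splitting rule, and no invariant to carry from round to round.

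\section{Proofs}
Throughout, $L=\Ldim(H)$ and $A$ is the rule from Theorem~\ref{thm:background}(a).

\subsection{Theorem \ref{thm:realizable}}\label{sec:realizable}
By Theorem~\ref{thm:background}(b), and since $2k\le k^2$, it suffices to prove the following.
\begin{claim}
If a $k$-ary tree of depth $n$ is BL-shattered by $H$, then $n\le 2k\log(2k)L$.
\end{claim}
\begin{proof}
Draw $y,u\in Y^n$ uniformly and independently. Let $x_1,\ldots,x_n$ be the instances on the path with edge labels $y$. Start with an empty list $\sigma$, and for $t=1,\ldots,n$:
\begin{center}
if $A(\sigma,x_t)=y_t$, call $t$ a {\em hit} and append $(x_t,u_t)$ to $\sigma$.
\end{center}
Let $N$ be the number of hits.

{\em Condition on $u$.} The prediction at step $t$ and all earlier hits are determined by $y_1,\ldots,y_{t-1}$. Whatever these labels are, $t$ is a hit with probability $1/k$. Hence $N\sim\Bin(n,1/k)$.

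{\em Condition on $y$ instead.} Take $h\in H$ with $h(x_t)\ne y_t$ for all $t$, and consider the run with $u=(h(x_1),\ldots,h(x_n))$. Its list is realizable, and $A$ mispredicts every example in it, because at a hit $A$ predicts $y_t\ne h(x_t)$. So this run has at most $L$ hits. A run reads $u_t$ only at hits, so every $u$ that has $u_t=h(x_t)$ at these hits produces the same run. Hence $\Pr(N\le L)\ge k^{-L}$.

Combining the two,
\begin{equation}\label{eq:main}
(2k)^{-L}\le 2^{-L}\Pr(N\le L)\le\E\left[2^{-N}\right]=\left(1-\frac1{2k}\right)^n\le e^{-n/(2k)}~.
\end{equation}
Taking logarithms proves the claim.
\end{proof}

\noindent{\bf Remark.} Using $\E[\beta^N]$ in (\ref{eq:main}), for any $0<\beta<1$, gives $(\beta/k)^L\le e^{-(1-\beta)n/k}$. Thus $\BLdim(H)\le\frac{k\log(k/\beta)}{1-\beta}L$. For $k\ge3$, the choice $\beta=1/\log(k)$ recovers the bound $(1+o(1))k\log(k)L$ of \citet{Long17}.

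\subsection{Theorem \ref{thm:agnostic}}
We follow \citet{DH13}, whose experts come from \citet{BPS09}. Suppose that each of $M$ experts advises a label in every round, as a function of the instances seen so far. On any sequence of length $T$, the bandit algorithm Exp4 of \citet{ACFS02} makes, in expectation, at most $\sqrt{2Tk\log(M)}$ more mistakes than the best expert \citep[Theorem 18.1]{LS20}.

Identify $Y$ with $\mathbb Z_k$, and take one expert for each $c\in\mathbb Z_k^T$ with at most $L$ non-zero entries. The expert starts with an empty list $\sigma$ and advises $A(\sigma,x_t)+c_t$ in round $t$. If $c_t\ne0$, it appends $x_t$, with the advised label, to $\sigma$. Each such $c$ is a sum of $L$ vectors with at most one non-zero entry, so $M\le(1+T(k-1))^L\le(Tk)^L$.

Given $h\in H$, successively set $c_t=h(x_t)-A(\sigma,x_t)$, or $c_t=0$ if $h(x_t)$ is undefined. The resulting list is realizable and consists of mispredicted examples, so $c$ has at most $L$ non-zero entries. The corresponding expert agrees with $h$ wherever $h$ is defined, and so makes no more mistakes than $h$. The theorem follows from the bound for Exp4.\qed

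\section{Conclusion and future work}
The realizable bound of \citet{DH13} comes down to one inequality: a BL-shattered $k$-ary tree of depth $n$ forces $\Pr(\Bin(n,1/k)\le L)\ge k^{-L}$. Like the earlier proofs, ours gives no efficient algorithm in general.

No argument that goes through $\BLdim(H)$ can remove the factor $\log(k)$, because deterministic learners must pay it for some classes \citep{Long17,Gen21}. It would be interesting to find an equally short proof of the randomized bound $O(kL)$ of \citet{FHMM24}.

\appendix
\section{The two SOA algorithms}
We recall the standard proof of Theorem~\ref{thm:background}, which uses the Standard Optimal Algorithm of \citet{Lit88} and its bandit version from \citet{DSBS11}. For $V\subseteq H$, put $V_x^y=\{h\in V:h(x)=y\}$ and $V_x^{\ne y}=\{h\in V:h(x)\ne y\}$. Both dimensions of the empty class are taken to be $-1$.

\medskip\noindent{\bf (a)} Let $V$ be the set of hypotheses consistent with $\sigma$, and let $A(\sigma,x)$ be a label $y$ that maximizes $\Ldim(V_x^y)$. Ties are broken in a fixed order, so $A$ is defined even when $V$ is empty. If $V\ne\emptyset$, at most one label has $\Ldim(V_x^y)=\Ldim(V)$. Otherwise, joining two shattered trees under a new root $x$ would give a tree of depth $\Ldim(V)+1$ that is L-shattered by $V$. So appending a mispredicted example lowers $\Ldim(V)$, which is non-negative as long as the list is realizable.

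\medskip\noindent{\bf (b)} Assume $\BLdim(H)<\infty$. For every non-empty $V$ and every $x$, some label has $\BLdim(V_x^{\ne y})<\BLdim(V)$. Otherwise, joining $k$ shattered trees under a new root $x$ would give a tree of depth $\BLdim(V)+1$ that is BL-shattered by $V$. The learner starts with $V=H$, predicts such a label $y$ for $x_t$, and replaces $V$ by $V_{x_t}^{\ne y}$ if it errs. A hypothesis with $h(x_t)\in Y_t$ for all $t$ is never removed. So $\BLdim(V)$ stays non-negative, and it drops with each mistake.\qed

\end{document}
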